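# The evaluation complexity of feasibility problems with expensive functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many evaluations of an expensive function $u$ are needed to find an $\varepsilon$-feasible point of a system $c_{\mathcal E}(x,u(x))=0$, $c_{\mathcal I}(x,u(x))\le 0$ on a box in $\mathbb R^n$. The cheap functions are arbitrary continuous functions, $u$ takes values in a known compact convex set, and its derivatives up to order $r$ are bounded by $L$. Algorithms are deterministic, and only evaluations of $u$ are counted.

We attach to the cheap system thresholds $\tau_0\ge\dots\ge\tau_n$, the last being the smallest violation that can be guaranteed. For each fixed tolerance $\tau_k<\varepsilon<\tau_{k-1}$, the worst-case cost as $L\to\infty$ is of order $\log L$ if $k=1$, and of order $L^{(k-1)/r}$ up to logarithmic factors if $k\ge2$. At any fixed tolerance above $\tau_n$, one expensive output costs $O(\log L)$ evaluations and two cost $O(L^{1/r})$, with constants depending on the system. Three outputs can already force the exponent $(n-1)/r$. For smooth systems in which $u$ enters additively, we also obtain the dependence on $\varepsilon$, apart from finitely many critical bounds on $\|u\|$. The possible exponents are then determined by the homotopy groups of spheres.

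**Keywords:** feasibility problem, expensive function, derivative-free, evaluation complexity, lower bound, topological obstruction

## 1 Introduction

We consider the task of finding $x\in X:=[0,1]^n$ with

$$c_{\mathcal E}(x,u(x))=0,\qquad c_{\mathcal I}(x,u(x))\le0. \tag{ES}$$

The functions $c_{\mathcal E}$ and $c_{\mathcal I}$, with $p$ and $q$ components, are known and cheap. The function $u:X\to\mathbb R^m$ is accessible only through expensive evaluations. Writing $\|\cdot\|$ for the maximum norm, we measure the violation by

$$f(x,y):=\left\|\begin{pmatrix}c_{\mathcal E}(x,y)\\ [c_{\mathcal I}(x,y)]_+\end{pmatrix}\right\|,$$

and we call $x$ *$\varepsilon$-feasible* if $f(x,u(x))\le\varepsilon$.

Kaiser and Thekale [10] treat (ES) by a filter trust-region method that models only $u$ and keeps the cheap functions exact. Their experiments indicate that this saves evaluations. Their analysis concerns convergence to critical points of a least-squares residual, which need not be feasible. Two questions remain: what does it cost to reach a feasible point, and which property of the cheap functions determines that cost?

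For Lipschitz equations with no structure that forces a solution, exhaustive search is essentially optimal [12]. The best understood structured case is Brouwer's problem $x=u(x)$ with Lipschitz $u$. Following Hirsch, Papadimitriou and Vavasis [8], Chen and Deng [3] proved matching bounds with exponent $n-1$ for fixed $n\ge2$.

Lower bounds are harder to obtain when the solutions form a large, branching set. For three colours in an $n$-dimensional Sperner colouring, Gao, Roghani, Rubinstein and Saberi [7] obtain a lower bound whose exponent is of order $1/n$. Franek and Krčál [5] relate the solvability of uncertain systems to extension problems for maps into spheres. With Wagner [6], they measure robustness by obstructions on the skeleta of a triangulation. These two papers concern the verification of solvability rather than the number of evaluations needed to locate a solution.

We determine the deterministic complexity exponent in $L$ for every continuous cheap system and for all but finitely many of the tolerances that can be guaranteed. It is governed by the least dimension $k$ of a grid skeleton on which an $\varepsilon$-feasible point is certain to exist. Searching that skeleton by subdivision gives the upper bound. The main work is to show that no algorithm gains more than a logarithmic factor from the remaining $n-k$ dimensions, even if it is given derivatives of $u$. In the Lipschitz Brouwer case our lower bound is weaker than [3] by a logarithmic factor.

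Section 2 introduces the thresholds and the algorithm. Section 3 proves the complexity theorem, using a construction carried out in Section 4. Section 5 examines the number of outputs, the value of structural information and the dependence on the tolerance. Section 6 concludes.

## 2 An algorithm for finding feasible points

### 2.1 The general setting

Fix an integer $r\ge1$.

**Assumption 1** *(Cheap functions)* A nonempty compact convex set $Y\subset\mathbb R^m$ is given, and $c_{\mathcal E}$, $c_{\mathcal I}$ are continuous on $X\times Y$.

**Assumption 2** *(Expensive function)* The function $u$ belongs to the class $\mathcal U(L)$ of $C^r$ maps $X\to Y$ whose partial derivatives of orders $1,\dots,r$ have norm at most $L$.

A continuous surrogate $u_0$ with a known error bound fits this setting if the difference $u-u_0$ is smooth and is regarded as the expensive function. We write $\Pi_X$ and $\Pi_Y$ for the Euclidean projections onto $X$ and $Y$.

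An algorithm knows the cheap functions, $Y$, $r$, $L$ and $\varepsilon$. It evaluates $u$ at adaptively chosen points of $X$ and returns a point of $X$. Let $N(L,\varepsilon)$ be the least worst-case number of evaluations of a deterministic algorithm that returns an $\varepsilon$-feasible point for every $u\in\mathcal U(L)$.

### 2.2 The thresholds of the cheap system

For integers $s\ge1$ and $0\le k\le n$, let $X_s^k$ be the union of the $k$-dimensional faces of the grid with mesh $1/s$. Thus $x\in X_s^k$ if at most $k$ coordinates of $sx$ are not integers. Define

$$\tau_{k,s}:=\sup_{w}\ \min_{x\in X_s^k}f(x,w(x)),\qquad \tau_k:=\inf_{s\ge1}\tau_{k,s}, \tag{1}$$

where $w$ ranges over the continuous maps $X\to Y$. It suffices to specify $w$ on $X_s^k$, since it can then be extended by Tietze's theorem and $\Pi_Y$.

The numbers $\tau_0\ge\dots\ge\tau_n$ depend only on the cheap functions and $Y$. Every continuous $u$ has a $\tau_n$-feasible point. If $\varepsilon<\tau_n$, smoothing a suitable $w$ gives a smooth $u$ with no $\varepsilon$-feasible point, so $N(L,\varepsilon)=\infty$ for large $L$. In particular, $\tau_n=0$ means that the available information guarantees solvability of (ES).

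### 2.3 The algorithm

Let $k\ge1$ and $\varepsilon>\tau_k$. Choose $s$ with $\tau_{k,s}<\varepsilon$ and then $\kappa>0$ such that

$$\|y-y'\|\le\kappa\quad\Longrightarrow\quad |f(x,y)-f(x,y')|\le\varepsilon-\tau_{k,s}\quad\text{for all }x\in X. \tag{2}$$

Refine the grid to mesh $2^{-J}/s$ and place $(r+1)^n$ equispaced nodes, including the vertices, in each fine cell. Given values in $Y$ at all nodes, interpolate them on each cell by a polynomial of degree $r$ in each variable, and compose with $\Pi_Y$. We call the result a *model*. Models are continuous, and their restriction to a face of the fine grid depends only on the nodes in that face.

The model $\hat u$ with the nodal values of $u$ satisfies

$$\|u(x)-\hat u(x)\|\le\kappa_{\rm u}L\,2^{-Jr}, \tag{3}$$

with $\kappa_{\rm u}$ depending only on $n,m,r$. This follows from Taylor's theorem, since interpolation reproduces polynomials of degree $r-1$. We take the least $J\ge1$ for which the right side of (3) is at most $\kappa$.

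A model is *consistent* if it has the correct values at all nodes evaluated so far. A set $\mathcal Q\subset X$ is *certified* if every consistent model $w$ satisfies $f(x,w(x))\le\tau_{k,s}$ at some $x\in\mathcal Q$. Testing this is a finite-dimensional max-min problem in the cheap functions. It takes the place of the boundary index in subdivision methods for fixed points [3].

**Algorithm 1** Certified subdivision of a skeleton

**Step 0: (Initialization)** Evaluate $u$ at all nodes in $X_s^{k-1}$. Choose a certified $k$-dimensional face $\mathcal Q_0$ of the grid with mesh $1/s$. Set $j=0$.

**Step 1: (Termination)** If $j=J$, evaluate $u$ at all nodes of $\mathcal Q_j$ and return a point $x\in\mathcal Q_j$ with $f(x,\hat u(x))\le\tau_{k,s}$.

**Step 2: (Model improvement)** Split $\mathcal Q_j$ into $2^k$ equal cubes. Evaluate $u$ at all nodes on their relative boundaries.

**Step 3: (Selection)** Let $\mathcal Q_{j+1}$ be a certified cube among them. Increase $j$ by one and return to Step 1.

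## 3 Complexity analysis

**Lemma 1** *Under Assumptions 1 and 2, Algorithm 1 is well defined and returns an $\varepsilon$-feasible point. It uses $O(\log(2+L/\kappa))$ evaluations if $k=1$ and $O(1+(L/\kappa)^{(k-1)/r})$ evaluations if $k\ge2$. The constants depend only on $n,m,r,s$.*

*Proof:* The set $X_s^k$ is certified by (1), and further evaluations preserve certification. In Steps 0 and 3, a certified set is a union of cubes whose shared nodes have all been evaluated. Suppose none of these cubes is certified. Each then has a consistent model with violation above $\tau_{k,s}$ throughout the cube. These models agree at shared nodes, so they combine into one consistent model with violation above $\tau_{k,s}$ on the union. This is a contradiction.

The final cube is certified and $\hat u$ is consistent. Hence the point in Step 1 exists, and it is $\varepsilon$-feasible by (2) and (3).

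Step 0 uses $O(2^{J(k-1)})$ evaluations and Step 1 at most $(r+1)^k$. Step 2 uses at most $k(r2^{J-j}+1)^{k-1}$ new evaluations. Summing over $j$ and using $2^J=O(1+(L/\kappa)^{1/r})$ proves the claim. □

For the lower bound we start from a map $w$ whose violation is large on the $(k-1)$-skeleton. We compose it with a map that sends every queried point close to a nearby point of that skeleton. This second map has to be built while the queries arrive, without changing earlier answers and with controlled derivatives.

Let $\Sigma\subset\mathbb R^n$ be the set of points with at most $k-1$ noninteger coordinates. The following lemma is proved in Section 4.

**Lemma 2** *Let $1\le k\le n$ and $0<\eta\le1$. There are constants $B\ge2$ and $C$, depending only on $n,k,r,\eta$, with the following property. For every sufficiently large integer $h$ there is an integer $T$ with*

$$T=h\quad\text{if }k=1,\qquad T\ge\frac{B^{h(k-1)}}{Ch}\quad\text{if }k\ge2,$$

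*and a rule assigning to each sequence $x_1,\dots,x_T\in\mathbb R^n$ a $C^\infty$ map $\phi:\mathbb R^n\to\mathbb R^n$ such that:*

*(a) the restriction of $\phi$ to a neighbourhood of $x_i$ depends only on $x_1,\dots,x_i$;*

*(b) for each $i$ there is $\bar x_i\in\Sigma$ with $\|\bar x_i-x_i\|\le2$ and $\|\phi(x_i)-\bar x_i\|\le4\eta$;*

*(c) $\|\partial^\nu\phi(x)\|\le C(hB^h)^{|\nu|}$ for all $x$ and $1\le|\nu|\le r$.*

**Theorem 1** *Suppose that Assumptions 1 and 2 hold, and fix $\varepsilon$ and $0\le k\le n$. As $L\to\infty$, the following bounds hold with constants independent of $L$.*

*(i) If $\varepsilon>\tau_k$, then*

$$N(L,\varepsilon)=\begin{cases}O(1),&k=0,\\ O(\log L),&k=1,\\ O(L^{(k-1)/r}),&k\ge2.\end{cases}$$

*(ii) If $k\ge1$ and $\varepsilon<\tau_{k-1}$, then*

$$N(L,\varepsilon)=\begin{cases}\Omega(\log L),&k=1,\\ \Omega\big(L^{(k-1)/r}(\log L)^{-k}\big),&k\ge2.\end{cases}$$

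*The lower bounds remain valid if each evaluation also returns all derivatives of $u$.*

Every $\varepsilon>\tau_n$ other than $\tau_0,\dots,\tau_{n-1}$ either exceeds $\tau_0$ or satisfies both hypotheses for one value of $k$.

*Proof:* For $k\ge1$, part (i) is Lemma 1. For $k=0$, choose $s$ with $\tau_{0,s}<\varepsilon$ and evaluate $u$ on the finite set $X_s^0$.

For (ii), choose $\beta>0$ with $\varepsilon+2\beta<\tau_{k-1}$. Choose $s$ so large that $|f(x,y)-f(x',y)|\le\beta$ whenever $\|x-x'\|\le2/s$. By (1), there is a continuous $w:X\to Y$ with

$$f(x,w(x))>\varepsilon+2\beta\qquad\text{for all }x\in X_s^{k-1}.$$

The map $W_0(z):=w(\Pi_X(z/s))$ is uniformly continuous on $\mathbb R^n$. By mollification we obtain a smooth map $W:\mathbb R^n\to Y$ with bounded derivatives, and a number $\eta\in(0,1]$, such that

$$|f(x,W(z'))-f(x,W_0(z))|\le\beta\qquad\text{whenever }x\in X,\ \|z-z'\|\le4\eta.$$

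None of these choices depends on $L$.

Given $x_1,\dots,x_T\in X$, apply Lemma 2 to $sx_1,\dots,sx_T$ and set $u(x):=W(\phi(sx))$. By (c) and the chain rule, $u\in\mathcal U(L)$ as soon as $C'(hB^h)^r\le L$, for a constant $C'$. Take the largest such $h$. Then $h=\Theta(\log L)$ and $B^h=\Theta(L^{1/r}/\log L)$, so $T$ has at least the order stated in (ii).

The point $x_i':=\Pi_X(\bar x_i/s)$ lies in $X_s^{k-1}$ and satisfies $\|x_i'-x_i\|\le2/s$. Therefore

$$f(x_i,u(x_i))\ge f(x_i,w(x_i'))-\beta\ge f(x_i',w(x_i'))-2\beta>\varepsilon. \tag{4}$$

Now take an algorithm that uses fewer than $T$ evaluations on $\mathcal U(L)$. Let $x_i$ be its $i$-th query, and answer it with the value and derivatives of $u$ at $x_i$. By (a), these are already determined and agree with every continuation of the sequence. When the algorithm stops, use its output for all remaining terms. On the resulting $u\in\mathcal U(L)$ the algorithm performs exactly this run, and by (4) its output is not $\varepsilon$-feasible. □

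## 4 Constructing the hard expensive function

We first prove Lemma 2 for $k=1$. Put $B=n+1$ and $e=(1,\dots,1)^\top$. For each $i$, at most $n$ values $v\in(0,1)$ put a coordinate of $x_i-ve$ in $\frac12+\mathbb Z$. Starting from $I_0=(0,1)$, divide $I_{i-1}$ into $B$ equal open intervals and let $I_i$ be the first one containing none of these values.

Let $v$ be the midpoint of $I_h$, and let $\psi(x)$ be obtained by rounding the coordinates of $x-ve$ to nearest integers. On the open ball of radius $B^{-h}/2$ about $x_i$, the map $\psi$ is constant, with a value determined by $x_i$ and $I_i$. Mollifying $\psi$ with radius $B^{-h}/4$ gives (a)–(c).

From now on $k\ge2$, and constants depend only on $n,k,r,\eta$. We again round a translate of $x$, but the translation now has to move in response to the queries. The construction uses three known ideas:

- pushing a small set into a translated skeleton, due to Federer and Fleming [4];
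- escaping through nested, lightly occupied boxes, as in the angel game [2, 11];
- surrounding fixed answers by transition layers, as in online colouring [1].

The key estimate is Lemma 5. Although the translation may move after every query, the rounded image of any one query changes appreciably only $O(h)$ times.

### 4.1 Rounding to the skeleton

For $z=(z^1,\dots,z^n)\in\mathbb R^n$, let $b^j$ be a point of $\frac12+\mathbb Z$ nearest to $z^j$. Let $d(z)\in[0,\frac12]$ be the $k$-th smallest of the numbers $|z^j-b^j|$. The function $d$ is Lipschitz with constant 1. Put $\operatorname{sat}(t):=\max(-1,\min(1,t))$, and for $d(z)>0$ define

$$R^j(z):=b^j+\frac12\operatorname{sat}\left(\frac{z^j-b^j}{d(z)}\right),\qquad j=1,\dots,n.$$

If $z^j$ is an integer, both choices of $b^j$ give the same value. Hence $R$ is continuous on $\{d>0\}$.

**Lemma 3** *We have $R(z)\in\Sigma$ and $\|R(z)-z\|\le\frac12$. On a convex set where $d\ge\mu>0$, the map $R$ is Lipschitz with constant $1/\mu$. Along a segment of length at most 1 on which $d>0$, the total variation of $R$ is bounded by a constant.*

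*Proof:* The coordinate $R^j(z)$ is an integer unless $|z^j-b^j|<d(z)$, which holds for at most $k-1$ indices. Moreover, $R^j(z)$ and $z^j$ lie on the same side of $b^j$, within distance $\frac12$ of it.

A segment of length at most 1 splits into a bounded number of pieces on which $d$ is affine, each $b^j$ is constant, and each $R^j$ is either constant or equal to $b^j+(z^j-b^j)/(2d)$. In the latter case $R^j$ is a quotient of affine functions, hence monotone, and its variation is at most 1. In that case also $|z^j-b^j|\le d$, so its derivative along the segment is at most $\|\dot z\|/d$ in absolute value. Both remaining claims follow. □

Fix a matrix $A\in\mathbb R^{n\times k}$ whose $k\times k$ submatrices $A_I$ are all invertible, scaled so that $\|Av\|\le\|v\|$. Choose $\alpha\in(0,1]$ with $\|A_Iv\|\ge\alpha\|v\|$ for all $I$ and $v$. The translations forbidden by a query $x$ form the set

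$$P(x):=\{v\in[-1,2]^k:\ d(x-Av)=0\}.$$

It has at most $4^k\binom nk$ elements, because an element is determined by $k$ coordinates of $x-Av$, each with at most four possible values in $\frac12+\mathbb Z$.

For $v\in[0,1]^k$ we have

$$d(x-Av)\ge\alpha\min\{1,\operatorname{dist}(v,P(x))\}. \tag{5}$$

Indeed, changing $v$ by at most $d(x-Av)/\alpha$ moves the $k$ coordinates closest to $\frac12+\mathbb Z$ exactly onto that set. The new parameter either lies in $P(x)$ or has distance greater than 1 from $v$.

### 4.2 Moving the translation

Set

$$B:=3^k,\qquad\rho:=B^{-h},\qquad\sigma:=\frac1{5h(8B)^k},\qquad T:=\left\lfloor\frac{\sigma\rho^{1-k}}{4^k\binom nk}\right\rfloor.$$

For large $h$, this $T$ has the size required in Lemma 2. The sets $P_i:=P(x_i)$ contain at most $\sigma\rho^{1-k}$ points in total.

A *box of level* $j\in\{0,\dots,h\}$ is one of the closed cubes of side $B^{-j}$ that subdivide $[0,1]^k$. The boxes form a tree in which each box of level less than $h$ has $B^k$ children.

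**Lemma 4** *There are a continuous path $\gamma:[1,T]\to[0,1]^k$ and, for each box $Q$, a possibly empty interval $I_Q\subset[1,T]$ such that:*

*(i) the restriction of $\gamma$ to $[1,i]$ depends only on $x_1,\dots,x_i$;*

*(ii) $\operatorname{dist}(\gamma(t),P_i)\ge\rho$ for all $t\ge i$;*

*(iii) the interval of the root is $[1,T]$, we have $\gamma(I_Q)\subset Q$, and $I_Q$ is the union of the intervals of the children of $Q$ and at most $2B^k$ intervals on which $\gamma$ is affine.*

*Proof:* All choices below are made by a fixed rule. For a box $Q$ of side $D$, put $Q^+:=\{v:\operatorname{dist}(v,Q)<D\}$. Call $Q$ *light at stage $i$* if $Q^+$ contains at most $\sigma(D/\rho)^{k-1}$ points of $P_1\cup\dots\cup P_i$. The root is always light. A box that ceases to be light never becomes light again. Since $\sigma<1$, a light leaf has distance at least $\rho$ from $P_1\cup\dots\cup P_i$.

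Every light box $Q$ that is not a leaf has a light child. To see this, note that the enlarged children lie in $Q^+$ and cover each point at most $3^k$ times. One of them therefore contains at most

$$3^kB^{-k}\sigma(D/\rho)^{k-1}=\sigma\big(D/(B\rho)\big)^{k-1}$$

points.

We maintain a chain of light boxes from the root to a leaf, with $\gamma(i)$ in the leaf of stage $i$. At stage 1, choose any such chain and any point of its leaf. At stage $i>1$, keep the longest initial part of the chain that is still light, and complete it by choosing light children. A box leaves the chain only if it or an ancestor is no longer light. Thus it never returns.

If the chain is unchanged, let $\gamma$ be constant on $[i-1,i]$. Otherwise, list the boxes from the old leaf up to the last retained box, and from there down to the new leaf. All of them are light at stage $i-1$. We choose one point in each box and let $\gamma$ run from $\gamma(i-1)$ through these points along straight segments. The first segment lies in the old leaf, so it has distance at least $\rho$ from $P_1\cup\dots\cup P_{i-1}$. We claim that the points can be chosen so that the other segments do too.

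Choose them independently and uniformly. Consider the segment between the points of a box $Q$ of side $D$ and one of its children. Sample it at $D/\rho+1\le2D/\rho$ equally spaced parameter values. In each sample point, one endpoint has weight at least $\frac12$, so the sample point has probability density at most $(2B/D)^k$. If the segment passes within distance $\rho$ of a given point, some sample point lies within distance $2\rho$ of it. This has probability at most

$$\frac{2D}{\rho}\,(4\rho)^k\left(\frac{2B}{D}\right)^k=2(8B)^k\left(\frac\rho D\right)^{k-1}.$$

Only points in $Q^+$ matter, and there are at most $\sigma(D/\rho)^{k-1}$ of them. There are at most $2h$ segments, so the total probability of failure is at most $4h(8B)^k\sigma<1$. This proves the claim, and (i) and (ii) follow.

For a box that belongs to some chain, let $I_Q$ begin when $\gamma$ reaches its chosen point on the way down, or at time 1 for the initial chain. Let $I_Q$ end when $\gamma$ reaches its chosen point during the transition in which $Q$ leaves the chain, or at time $T$ if it never leaves. For all other boxes let $I_Q$ be empty.

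If $Q$ is not a leaf, $I_Q$ consists of the intervals of its children and at most one entry segment and one exit segment per child. All these segments lie in $Q$. If $Q$ is a leaf, $I_Q$ consists of a constant piece and at most one segment in $Q$. This proves (iii). □

Define $\Phi(x,t):=R(x-A\gamma(t))$ wherever $d(x-A\gamma(t))>0$. By (5) and Lemma 4(ii),

$$d(x_i-A\gamma(t))\ge\alpha\rho\qquad\text{for all }t\ge i. \tag{6}$$

**Lemma 5** *There is an integer $\Lambda$ with $2\le\Lambda=O(h)$, independent of the queries, such that for every $i$ the interval $[i,T]$ is covered by at most $\Lambda$ subintervals on each of which the values of $\Phi(x_i,\cdot)$ have diameter at most $\eta$.*

*Proof:* Fix $i$. Call a box $Q$ of side $D$ *near* if

$$\min\{1,\operatorname{dist}(Q,P_i)\}<\frac D{\alpha\eta}.$$

Each level has a bounded number of near boxes. If $D>\alpha\eta$, the whole level has at most $(\alpha\eta)^{-k}$ boxes. Otherwise, each near box lies within $D/(\alpha\eta)$ of one of the boundedly many points of $P_i$.

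If $Q$ is not near, then (5) gives $d\ge D/\eta$ on the convex set $x_i-AQ$, whose diameter is at most $D$. By Lemma 3, the values of $\Phi(x_i,\cdot)$ on $I_Q$ have diameter at most $\eta$.

Starting at the root, decompose $I_Q$ by Lemma 4(iii) whenever $Q$ is near, and stop otherwise. There are $O(h)$ near boxes, so we obtain $O(h)$ intervals. Each either belongs to a box that is not near or is an interval on which $\gamma$ is affine. Intersect them with $[i,T]$. On an affine piece, (6) and Lemma 3 bound the total variation of $\Phi(x_i,\cdot)$ by a constant. Such a piece therefore splits into a bounded number of intervals of the required kind. □

### 4.3 Keeping earlier answers fixed

We now use $\Phi(x,t)$ at a time $t$ that depends on $x$. Around each query we freeze a small cube. The frozen region grows by one thin layer whenever the image of that query has moved by $2\eta$.

*Proof of Lemma 2 for $k\ge2$:* Put $\delta:=\alpha\eta\rho/6$ and $\lambda:=\delta/\Lambda$. If $\|x-x_i\|\le3\delta$ and $t\ge i$, then (6) gives $d(x-A\gamma(t))\ge\alpha\rho/2$. So $\Phi(x,t)$ is defined, and by Lemma 3

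$$\|\Phi(x,t)-\Phi(x_i,t)\|\le\eta. \tag{7}$$

Set $t_{i,0}:=i$. Let $t_{i,j+1}$ be the first $t\in[t_{i,j},T]$ with $\|\Phi(x_i,t)-\Phi(x_i,t_{i,j})\|=2\eta$, or $T$ if there is none. By continuity,

$$\|\Phi(x_i,t)-\Phi(x_i,t_{i,j})\|\le2\eta\qquad\text{for }t_{i,j}\le t\le t_{i,j+1}. \tag{8}$$

If $t_{i,\Lambda}<T$, then $t_{i,0},\dots,t_{i,\Lambda}$ would lie in $\Lambda+1$ different intervals of Lemma 5. Hence $t_{i,j}=T$ for all $j\ge\Lambda$.

Define

$$j_i(x):=\left\lceil\frac{[\,\|x-x_i\|-\delta\,]_+}{\lambda}\right\rceil,\qquad t(x):=\min_{1\le i\le T}t_{i,j_i(x)}.$$

Let $\mathcal B_\ell$ be the closed ball of radius $\delta$ about $x_\ell$. For $x\in\mathcal B_\ell$ we have $t(x)\le\ell$. Moreover, the minimum is attained at an index $i$ with

$$\|x-x_i\|\le2\delta\qquad\text{and}\qquad t(x)\ge i. \tag{9}$$

Indeed, if $t(x)<T$, every minimizing index has $j_i(x)<\Lambda$. If $t(x)=T$, we may take $i=\ell$. We can therefore define

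$$\psi(x):=\begin{cases}\Phi(x,t(x)),&x\in\mathcal B_1\cup\dots\cup\mathcal B_T,\\ x,&\text{otherwise.}\end{cases}$$

This map is measurable and satisfies $\|\psi(x)-x\|\le\frac32$. Let $\phi$ be its convolution with a standard even, nonnegative mollifier supported in the ball of radius $\lambda$.

*Property (a).* On $\mathcal B_\ell$ we have

$$t(x)=\min_{i\le\ell}\ \min\{\ell,t_{i,j_i(x)}\}.$$

Each number $\min\{\ell,t_{i,j}\}$ with $i\le\ell$ is determined by $x_i$ and the restriction of $\gamma$ to $[1,\ell]$. By Lemma 4(i), $\psi$ on $\mathcal B_\ell$ depends only on $x_1,\dots,x_\ell$. Since $\lambda\le\delta/2$, the same holds for $\phi$ within distance $\delta/2$ of $x_\ell$.

*Property (b).* Let $x,x'\in\mathcal B_\ell$ with $\|x-x'\|\le\lambda$, named so that $t(x)\le t(x')$. Choose a minimizing index $i$ for $x$ as in (9), and put $j=j_i(x)$. Then $j_i(x')\le j+1$, so

$$t_{i,j}=t(x)\le t(x')\le t_{i,j+1}.$$

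Both points lie within $3\delta$ of $x_i$. Applying (7) twice and (8) once gives $\|\psi(x)-\psi(x')\|\le4\eta$. Averaging yields $\|\phi(x_\ell)-\psi(x_\ell)\|\le4\eta$. Thus (b) holds with $\bar x_\ell:=\psi(x_\ell)\in\Sigma$.

*Property (c).* The map $\phi-\mathrm{id}$ is the mollification of the bounded map $\psi-\mathrm{id}$. Its derivatives of order $|\nu|$ are $O(\lambda^{-|\nu|})$, and $\lambda^{-1}=O(hB^h)$. □

## 5 Consequences

### 5.1 The number of expensive outputs

A drop from $\tau_{k-1}$ to $\tau_k$ requires a topological obstruction in one of the sets

$$G_t(z):=\{y\in Y:\ f(z,y)>t\},\qquad z\in X.$$

**Lemma 6** *Suppose that Assumption 1 holds, $1\le k\le n$ and $t<\tau_{k-1}$. If, for every $z\in X$, every continuous map $S^{k-1}\to G_t(z)$ extends to a continuous map of the $k$-ball into $G_t(z)$, then $\tau_k\ge t$.*

*Proof:* Fix $s$ and $0<\beta<\tau_{k-1}-t$. Choose a multiple $s'$ of $s$ such that $|f(x,y)-f(z,y)|\le\beta$ whenever $\|x-z\|\le1/s'$. There is a continuous $w$ with violation above $t+\beta$ on $X_{s'}^{k-1}$. It maps the boundary of each $k$-face into $G_t(z)$, where $z$ is the centre of that face. Redefine $w$ inside each face by an extension into $G_t(z)$. The new map has violation above $t-\beta$ on $X_{s'}^k\supset X_s^k$. Since $s$ is arbitrary and $\beta$ can be arbitrarily small, $\tau_k\ge t$. □

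The absence of higher obstructions for one or two equations is noted in [6]. The next result allows any number of equations and inequalities and restricts only the number of expensive outputs.

**Theorem 2** *Suppose that Assumptions 1 and 2 hold, and fix $\varepsilon>\tau_n$. As $L\to\infty$, we have $N(L,\varepsilon)=O(\log L)$ if $m=1$, and $N(L,\varepsilon)=O(L^{1/r})$ if $m=2$.*

*Proof:* The set $G_t(z)$ is a retract of the open set $\Pi_Y^{-1}(G_t(z))\subset\mathbb R^m$. For $m=1$, the components of this open set are intervals. For $m=2$, each component has a contractible universal cover. The extension hypothesis of Lemma 6 therefore holds for all $t$ and all $k>m$. It follows that $\tau_n=\tau_{\min(m,n)}$, and Theorem 1(i) applies. □

The constants in Theorem 2 depend on the system and on $\varepsilon$. For one output, Lipschitz continuity gives a bound that is linear in the dimension.

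**Theorem 3** *Let $Y=[0,1]$ and $\tau_n=0$. Suppose that*

$$|f(x,y)-f(x',y')|\le K(\|x-x'\|+|y-y'|),$$

*and that $u:X\to Y$ is Lipschitz with a known constant $L\ge1$. For $0<\varepsilon\le K$, an $\varepsilon$-feasible point can be found with $O(n\log(2KL/\varepsilon))$ evaluations, where the implied constant is absolute.*

*Proof:* Put $M=\lceil3K/\varepsilon\rceil$ and $s=\lceil LM\rceil$. Form a directed graph on the pairs $(x,j)$ with $x\in X_s^0$ and level $j\in\{0,\dots,M+1\}$. It has two kinds of arcs:

- $(x,j)\to(x',j-1)$ if $j\ge1$ and $\|x-x'\|\le1/s$;
- $(x,j)\to(x,j+1)$ if $j\le M$ and $f(x,j/M)\le2K/M$.

We claim that there is a path from level 0 to level $M+1$. If not, let $j(x)\le M$ be the highest level at $x$ that is reachable from level 0. Then $f(x,j(x)/M)>2K/M$, and $j(x)$ varies by at most 1 over the vertices of any cell. The multilinear interpolant $w$ of the values $j(x)/M$ consequently satisfies $f(x,w(x))>0$ throughout $X$. This contradicts $\tau_n=0$.

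Choose a simple path of this kind, which requires no evaluation of $u$. The statement $u(x)\ge j/M$ is true at its start and false at its end. Bisection along the path finds an arc from a true statement to a false one with at most $\lceil\log_2((M+2)(s+1)^n)\rceil$ evaluations. Arcs of the first kind preserve truth, because $L/s\le1/M$. The arc found is therefore of the second kind. It gives $j/M\le u(x)<(j+1)/M$, and hence $f(x,u(x))\le3K/M\le\varepsilon$. □

### 5.2 The value of available information

Suppose that an expensive function has the form $\tilde u(x)=g(x,u(x))$, with a known continuous map $g:X\times Y\to\tilde Y$. Moving $g$ into the cheap functions restricts the supremum in (1), so it cannot increase any threshold. This is a worst-case counterpart of the observation in [10, Section 5.2].

The gain can be large. Consider $x=g(x,u(x))$ with scalar $u$ and $g$ taking values in $X$. Brouwer's theorem gives $\tau_n=0$, so the nested formulation costs $O(\log L)$ evaluations at each fixed positive tolerance.

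Now treat all of $\tilde u$ as expensive, so that $f(x,y)=\|x-y\|$ and $\tilde Y=X$. Choose $z$ with irrational coordinates close to the centre of $X$, and use

$$w(x)=\Pi_X\left(z-\frac{x-z}{\|x-z\|}\right)\qquad\text{on }X_s^{n-1}.$$

Looking at a largest coordinate of $x-z$ in absolute value shows that $\tau_{n-1}\ge\frac12$. For $n\ge2$ and $0<\varepsilon<\frac12$, this formulation therefore has exponent $(n-1)/r$.

### 5.3 Additive systems and small tolerances

We call (ES) *additive* if $m=p+q$ and

$$\begin{pmatrix}c_{\mathcal E}(x,y)\\ c_{\mathcal I}(x,y)\end{pmatrix}=a(x)+y,\qquad Y=[-\Delta,\Delta]^m,$$

with a known $a\in C^r(X,\mathbb R^m)$. This describes a black-box system with a cheap surrogate $a$ of accuracy $\Delta$.

Each $\tau_{k,s}$ is nondecreasing in $\Delta$. Let $\Delta_k$ be the supremum of the radii $\Delta>0$ for which $\tau_{k,s}=0$ for some $s$, with $\Delta_k=0$ if there are none. Then $\Delta_0\le\dots\le\Delta_n$. These radii are analogous to the persistences of obstructions in [6].

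**Theorem 4** *Consider additive systems under Assumption 2.*

*(i) Let $1\le k\le n$ and $\Delta_{k-1}<\Delta<\Delta_k$. There are $L_0,\varepsilon_0>0$ such that, for $L\ge L_0$ and $0<\varepsilon\le\varepsilon_0$, both bounds of Theorem 1 hold with $L/\varepsilon$ in place of $L$ on their right sides. The constants are independent of $L$ and $\varepsilon$.*

*(ii) Let $p\ge1$, $q\ge0$ and $2\le k\le n$. A surrogate $a$ with $\Delta_{k-1}<\Delta_k$ exists if and only if $\pi_{k-1}(S^{p-1})\ne0$. It can then be chosen of class $C^\infty$.*

*Proof:* We first show that

$$\tau_{k-1}>0\qquad\text{for every radius }\Delta'>\Delta_{k-1}. \tag{10}$$

Choose $\Delta''\in(\Delta_{k-1},\Delta')$. For each $s$ there is a continuous $w$ with $\|w(x)\|\le\Delta''$ and violation at least some $\mu>0$ on $X_s^{k-1}$. Replace each component $w_i$ by

$$w_i+(\Delta'-\Delta'')\operatorname{sat}\big((a_i+w_i)/\mu\big).$$

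The new map is bounded by $\Delta'$ and has violation at least $\Delta'-\Delta''$ on $X_s^{k-1}$. This bound is independent of $s$, which proves (10).

(i) Since $\Delta<\Delta_k$, we can fix $s$ with $\tau_{k,s}=0$. Then (2) holds with $\kappa=\varepsilon$, and Lemma 1 gives the upper bound.

For the lower bound, fix $\Delta'\in(\Delta_{k-1},\Delta)$. By (10), Theorem 1(ii) applies at radius $\Delta'$ with some fixed tolerance $\varepsilon_0>0$. Choose a smooth $\chi:\mathbb R\to\mathbb R$ with $\chi(t)=t$ for $|t|\le\Delta'$ and $|\chi(t)|\le\min(|t|,\Delta)$ everywhere. Put $\omega=\varepsilon/\varepsilon_0\le1$. To an instance $\tilde u\in\mathcal U(L/(2\omega))$ of radius $\Delta'$, assign

$$u_i(x):=\omega\tilde u_i(x)-(1-\omega)\chi(a_i(x)).$$

This is an instance of radius $\Delta$. It lies in $\mathcal U(L)$ once $L/2$ bounds the derivatives of the functions $\chi\circ a_i$. Furthermore,

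$$a_i+u_i=\omega(a_i+\tilde u_i)+(1-\omega)(a_i-\chi(a_i)).$$

The second term vanishes where $|a_i|\le\Delta'$. Elsewhere, each term is zero or has the sign of $a_i$. Hence $f(x,u(x))\ge\omega f(x,\tilde u(x))$.

Every $\varepsilon$-feasible point for $u$ is thus $\varepsilon_0$-feasible for $\tilde u$, and one evaluation of $\tilde u$ supplies one of $u$. The lower bound follows from Theorem 1(ii) with derivative bound $\varepsilon_0L/(2\varepsilon)$.

(ii) Suppose first that $\pi_{k-1}(S^{p-1})=0$, and let $\Delta>\Delta_{k-1}$. By (10), we can choose $0<t<\min(\Delta,\tau_{k-1})$. Each $G_t(z)$ is the complement in $Y$ of a product of closed, possibly empty intervals $H_i\subset[-\Delta,\Delta]$. For an equation, $H_i$ is not the whole interval. For an inequality, $H_i$ is empty or contains $-\Delta$. There are three cases:

- If some $H_i$ is empty, then $G_t(z)=Y$.
- If some $H_i$ contains exactly one endpoint, moving $y_i$ to the other endpoint deforms $G_t(z)$ onto a facet of $Y$.
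- Otherwise, the intervals of the equations are interior and those of the inequalities are full. Then $G_t(z)$ is homotopy equivalent to $S^{p-1}$.

In each case the hypothesis of Lemma 6 holds, so $\tau_k>0$. Thus $\Delta\ge\Delta_k$ for every $\Delta>\Delta_{k-1}$, which gives $\Delta_k=\Delta_{k-1}$.

Conversely, let $g:S^{k-1}\to S^{p-1}$ be smooth and not null-homotopic. Write $\xi=(x^1-\frac12,\dots,x^k-\frac12)$ and set

$$a_{\mathcal E}(x):=\exp(-1/\|\xi\|_2)\,g(\xi/\|\xi\|_2),\qquad a_{\mathcal I}(x):=(-1,\dots,-1)^\top,$$

with $a_{\mathcal E}=0$ at $\xi=0$. This defines a $C^\infty$ map on $\mathbb R^n$.

For small $\Delta$ and any continuous $w:X\to Y$, the inequalities hold everywhere. On the boundary of the face $[0,1]^k\times\{0\}$, the map $a_{\mathcal E}+w_{\mathcal E}$ is homotopic to $a_{\mathcal E}$ within $\mathbb R^p\setminus\{0\}$. It is therefore not null-homotopic and has a zero in that face. Hence $\Delta_k>0$.

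On the other hand, take $w(x)=a(x+v)-a(x)$, where $v$ is small and has irrational coordinates. This map can be made arbitrarily small. Every solution has $k$ irrational coordinates, so none lies in any $X_s^{k-1}$. Hence $\Delta_{k-1}=0$. □

It is known that $\pi_j(S^2)\ne0$ for every $j\ge2$; see Ivanov, Mikhailov and Wu [9]. Theorem 4 with $p=3$ and $q=0$ therefore shows that Theorem 2 has no analogue for three outputs.

**Corollary 1** *For all $3\le k\le n$ there is a $C^\infty$ additive system with three equations, three expensive outputs and $\tau_n=0$ for which $N(L,\varepsilon)$ is of order $(L/\varepsilon)^{(k-1)/r}$, up to logarithmic factors, for all large $L$ and small $\varepsilon$. In particular, the exponent $(n-1)/r$ occurs with three outputs in every dimension $n\ge3$.*

## 6 Conclusion

For any continuous cheap system and any fixed tolerance above $\tau_n$ that is not itself a threshold, we have determined the deterministic evaluation complexity in the derivative bound, up to logarithmic factors. The exponent is set by the least dimension of a skeleton on which the available information guarantees that tolerance. It is bounded independently of the number of variables for one or two expensive outputs, but not for three. For additive systems, away from finitely many critical radii, the same description gives the dependence on the tolerance.

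These results count expensive evaluations only. The cheap certification problems in Algorithm 1 can be very large, and the constants outside Theorem 3 may grow exponentially with the dimension. We leave open the logarithmic gap, the behaviour exactly at the thresholds, and whether randomization changes the exponent for some systems.

## References

[1] A. Akbari, N. Eslami, H. Lievonen, D. Melnyk, J. Särkijärvi, and J. Suomela. Locality in online, dynamic, sequential, and distributed graph algorithms. In *Proceedings of ICALP*, 2023.

[2] B. Bollobás and I. Leader. The angel and the devil in three dimensions. *Journal of Combinatorial Theory, Series A*, 113:176–184, 2006.

[3] X. Chen and X. Deng. Matching algorithmic bounds for finding a Brouwer fixed point. *Journal of the ACM*, 55(3), Article 13, 2008.

[4] H. Federer and W. H. Fleming. Normal and integral currents. *Annals of Mathematics*, 72:458–520, 1960.

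[5] P. Franek and M. Krčál. Robust satisfiability of systems of equations. *Journal of the ACM*, 62(4), 2015.

[6] P. Franek, M. Krčál, and H. Wagner. Solving equations and optimization problems with uncertainty. arXiv:1607.06344, 2017.

[7] R. Gao, M. Roghani, A. Rubinstein, and A. Saberi. Hardness of approximate Sperner and applications to envy-free cake cutting. arXiv:2409.15713, 2024.

[8] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5:379–416, 1989.

[9] S. O. Ivanov, R. Mikhailov, and J. Wu. On nontriviality of certain homotopy groups of spheres. *Homology, Homotopy and Applications*, 18(2):337–344, 2016.

[10] M. Kaiser and A. Thekale. Solving nonlinear feasibility problems with expensive functions. Preprint, Bergische Universität Wuppertal, January 2010.

[11] M. Kutz. Conway's angel in three dimensions. *Theoretical Computer Science*, 349:443–451, 2005.

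[12] K. Sikorski. Optimal solution of nonlinear equations satisfying a Lipschitz condition. *Numerische Mathematik*, 43:225–240, 1984.
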